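\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\vN}{vN}

\title{Free CIR Processes Without Strong Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free Cox--Ingersoll--Ross equation $\mathrm dX=(a-bX)\dd t+\sigma X^{1/4}\dd W\,X^{1/4}$, driven by a free Brownian motion, with constants $a,\sigma>0$ and $b\ge0$. For every bounded non-negative initial value it has a weak solution, which is unique in law and strictly positive at positive times. No Feller condition is needed for this. Under the Feller condition $2a\ge\sigma^2$ the solution is also strong and pathwise unique. If $108\sqrt a<\sigma$, however, the equation started at zero has no strong solution and pathwise uniqueness fails, in contrast to the scalar case. For the solution started at zero, the entire driving noise explains a fraction of the variance that is comparable to $\min\{1,a/\sigma^2\}$. When $108\sqrt a<\sigma$ and $b>0$, the stationary solution depends sensitively on its strictly positive initial value.
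\end{abstract}

\section{Introduction}

The Cox--Ingersoll--Ross (CIR) process
\[
\mathrm dx_t=(a-bx_t)\dd t+\sigma\sqrt{x_t}\dd B_t
\]
is a standard model for interest rates \cite{CIR} and for the variance of an asset \cite{Heston}. Its use rests on two facts. First, it avoids zero exactly when the Feller condition
\begin{equation}\label{feller}
2a\ge\sigma^2
\end{equation}
holds \cite{Feller}. Second, for all parameters and all $x_0\ge0$, the solution is a function of $x_0$ and the Brownian path. This is due to Yamada and Watanabe \cite{YW}, and it is what makes pathwise simulation possible.

Models for several assets require matrix versions, such as the Wishart processes of \cite{Bru}. For matrix equations with general spectral coefficients, Graczyk and Ma{\l}ecki \cite{GM} proved Yamada--Watanabe theorems for the eigenvalues and eigenvectors, and asked about the matrix equation itself. In the limit of large dimension such models lead to stochastic differential equations (SDEs) driven by a free Brownian motion $W$ (cf.\ \cite{BS,CD,MP}). Kargin \cite{Kargin} solved these locally for locally operator Lipschitz coefficients. Global solutions, stability and stationary laws are known under convexity, Lyapunov or dissipativity assumptions (cf.\ \cite{GS,WY}).

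Fink, Port and Schl\"uchtermann \cite{FPS} introduced two free CIR equations. The first has the noise $\frac\sigma2(\sqrt X\dd W+\mathrm dW\sqrt X)$. For scalar coefficients, $\sqrt X$ then has additive noise. Niu, Peng, Wei, Yin and Zeng \cite{Niu} used this to obtain exponential stability and a strongly convergent numerical scheme, assuming \eqref{feller} and a strictly positive initial value. The second equation, called the \emph{classical free CIR equation} in \cite{FPS}, is
\begin{equation}\label{cir}
\mathrm dX_t=(a-bX_t)\dd t+\sigma X_t^{1/4}\dd W_t\,X_t^{1/4}.
\end{equation}
Here taking the square root does not make the noise additive. For this equation \cite{FPS} states global existence and positivity, again assuming \eqref{feller} and a strictly positive initial value.

We show that for \eqref{cir} the two scalar facts exchange their roles. Strict positivity at positive times holds for every $a>0$, and so does uniqueness in law. What depends on $a/\sigma^2$ is whether the noise determines the solution. Under \eqref{feller} it does. Our main theorem shows that for $108\sqrt a<\sigma$ and $X_0=0$ it does not, although the solution leaves the boundary at once and never returns. As $a/\sigma^2\to0$, the best prediction of $X_t$ from the whole noise becomes no better than its mean. In the same range an arbitrarily small perturbation of a strictly positive solution, made at a sufficiently late time, can produce a lasting loss of correlation.

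The reason is that for small $a/\sigma^2$ the spectrum spreads over many scales, each of which carries little mass. The noise couples mainly neighbouring scales. Since a free stochastic integral has one coefficient on each side of $\mathrm dW$, the information that the noise carries about the solution obeys a quadratic recursion. This recursion is dominated by the one for the extinction probability of a supercritical branching process.

Classical equations without strong solutions go back to Tanaka, Tsirelson \cite{Ts} and Barlow \cite{Barlow}. Recent examples include a planar diffusion started at the origin \cite{CR} and the non-Markovian rough CIR equation, for which pathwise uniqueness fails \cite{Huber}. The idea of testing strong solvability by a chaos expansion is due to Veretennikov and Krylov \cite{VK}; see also \cite{LJR}. A splitting recursion for the norms of Wigner chaos components also occurs, for a different free equation, in \cite{Betti}. Our proofs do not use the results of \cite{FPS}.

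The constant $108$ is not optimized. We do not decide strong solvability from zero for $108^{-2}\le a/\sigma^2<1/2$, and we do not treat matrices of finite size.

\section{Free Stochastic Calculus and Notions of Solution}

For background on free probability we refer to \cite{VDN}. Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and let $\A_+$ be the set of its positive invertible elements. We write $\|\cdot\|$ for the operator norm, $\|A\|_2^2=\varphi(A^*A)$ and $\Var A=\|A-\varphi(A)\|_2^2$. For self-adjoint $A,B$ we put
\[
\corr(A,B)=\frac{\varphi(AB)-\varphi(A)\varphi(B)}{\sqrt{\Var A\,\Var B}}.
\]
The \emph{law} of a self-adjoint element is its spectral distribution, and $d_1$ is the Wasserstein distance of order one. The von Neumann algebra generated by a family is denoted by $\vN(\cdot)$. The conditional expectation $E_\N$ onto a von Neumann subalgebra $\N$ is the orthogonal projection onto $L^2(\N)$.

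\begin{definition}
A \emph{free Brownian motion} for an increasing family $(\A_t)_{t\ge0}$ of von Neumann subalgebras consists of self-adjoint $W_t\in\A_t$ with $W_0=0$ such that, for $s<t$, the increment $W_t-W_s$ is centred semicircular of variance $t-s$ and free from $\A_s$.
\end{definition}

Put $\W_{s,t}=\vN(W_r-W_s:s\le r\le t)$ and $\W=\W_{0,\infty}$. By associativity of freeness, $\W_{s,\infty}$ is free from $\A_s$.

We use the integral of Biane and Speicher \cite[Section 3]{BS}, which extends $(A\otimes B)\sharp\dd W=A\dd W B$ to square-integrable processes $U_r\in L^2(\A_r)\otimes L^2(\A_r)$. An integral over $[s,t]$ is orthogonal to $L^2(\A_s)$. The It\^o isometry and the free Burkholder--Gundy inequality read
\begin{equation}\label{iso}
\Big\|\int U_r\sharp\dd W_r\Big\|_2^2=\int\|U_r\|_2^2\dd r,
\qquad
\Big\|\int A_r\dd W_rB_r\Big\|^2\le8\int\|A_r\|^2\|B_r\|^2\dd r .
\end{equation}

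\begin{definition}
A \emph{solution} of \eqref{cir} is a norm-continuous process $0\le X_t\in\A_t$ that satisfies the integrated equation on some filtered space with a free Brownian motion. It is \emph{strong} if $X_t\in\vN(X_0,\W_{0,t})$ for all $t$. \emph{Pathwise uniqueness} means that two solutions on the same filtered space, with the same $W$ and the same initial value, coincide.
\end{definition}

Throughout, $a,\sigma>0$, $b\ge0$ and $\alpha=a/\sigma^2$. Define
\begin{equation}\label{clock}
\tau(t)=\sigma^2\int_0^te^{br}\dd r,\qquad
\tilde X_{\tau(t)}=e^{bt}X_t,\qquad
\tilde W_{\tau(t)}=\sigma\int_0^te^{br/2}\dd W_r .
\end{equation}
Then $\tilde W$ is a free Brownian motion that generates the same algebras as $W$, up to the change of time. Dropping the tildes, \eqref{cir} becomes
\begin{equation}\label{norm}
\mathrm dX_t=\alpha\dd t+X_t^{1/4}\dd W_t\,X_t^{1/4}.
\end{equation}
This equation is invariant under $(X_t,W_t)\mapsto(\lambda^{-1}X_{\lambda t},\lambda^{-1/2}W_{\lambda t})$. All lemmas and propositions below refer to \eqref{norm}, and $\mu_t$ denotes the law of $X_t$.

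With $f[x,y]$ and $f[x,x,y]$ denoting divided differences, set
\[
Df(x,y)=(xy)^{1/4}f[x,y],\qquad
L_tf(x)=\alpha f'(x)+\sqrt x\int\sqrt y\,f[x,x,y]\,\mu_t(\mathrm dy).
\]
In an integrand, a function $U\in L^2(\mu_t\otimes\mu_t)$ stands for $U(X_t\otimes1,1\otimes X_t)$.

\begin{lemma}[Free It\^o]\label{ito}
On a compact time interval, let $I\subset[0,\infty[$ be a compact interval containing the spectra of a solution $X$. If $t\mapsto f_t\in C^2(I)$ is continuously differentiable, then in $L^2(\A)$
\[
\mathrm df_t(X_t)=(\partial_t+L_t)f_t(X_t)\dd t+Df_t\sharp\dd W_t .
\]
In particular, for $f\in C^2(I)$,
\begin{equation}\label{trace}
\frac{\mathrm d}{\mathrm dt}\int f\dd\mu_t=\alpha\int f'\dd\mu_t+\frac12\iint\sqrt{xy}\,f'[x,y]\,\mu_t(\mathrm dx)\mu_t(\mathrm dy).
\end{equation}
\end{lemma}

\begin{proof}
For polynomials this follows from the product rule $\mathrm dW A\dd W=\varphi(A)\dd t$ of \cite[Section 4]{BS}. The general case follows by approximation in $C^2(I)$ and the isometry. For \eqref{trace}, use $f[x,x,y]+f[x,y,y]=f'[x,y]$.
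\end{proof}

We recall the local theory (cf.\ \cite[Theorem 3.1]{Kargin}). Replace $x^{1/4}$ by a real function in $C_c^\infty(\mathbb R)$, which is bounded and operator Lipschitz. By \eqref{iso}, Picard iteration converges in norm to the unique solution of the modified equation. The Euler scheme with step $h$ converges as well, because its maximal norm error up to time $t$ satisfies $e(t)^2\le Ch+C\int_0^te(r)^2\dd r$. Hence for $X_0\in\A_+$ equation \eqref{norm} has a unique solution for as long as the spectrum stays in compact subsets of $]0,\infty[$. This solution is strong and is the norm limit of its Euler scheme. The joint distribution of $(X,W)$ depends only on the law of $X_0$.

Finally we describe conditioning on the noise. Fix $s\ge0$ and a von Neumann subalgebra $\B\subset\A_s$, and put
\begin{equation}\label{N}
\N_t=\vN(\B,\W_{s,t}),\qquad \N=\N_\infty,\qquad E=E_\N .
\end{equation}

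\begin{lemma}\label{cond}
For $t\ge s$ we have $E\A_t\subset\N_t$ and
\begin{equation}\label{Eint}
E\int_s^tU_r\sharp\dd W_r=\int_s^t\big((E\otimes E)U_r\big)\sharp\dd W_r .
\end{equation}
There are orthogonal projections $E_\B=E_0\le E_1\le\cdots$, converging strongly to $E$, with
\begin{equation}\label{En}
\Big\|E_{n+1}\int_s^tU_r\sharp\dd W_r\Big\|_2^2\le\int_s^t\|(E_n\otimes E_n)U_r\|_2^2\dd r .
\end{equation}
\end{lemma}

\begin{proof}
We have $\N=\N_t*\W_{t,\infty}\subset\A_t*\W_{t,\infty}$. So $E$ acts on a reduced word of the larger free product by applying $E_{\N_t}$ to each letter from $\A_t$. Thus $E\A_t\subset\N_t$, and
\[
E\big(A(W_{t'}-W_t)B\big)=E(A)(W_{t'}-W_t)E(B)\qquad(A,B\in\A_t,\ t'>t).
\]
This gives \eqref{Eint}.

The space $L^2(\W_{s,\infty})$ is the orthogonal sum of the Wigner chaoses \cite[Section 5]{BS}. Grade $L^2(\N)=L^2(\B*\W_{s,\infty})$ by assigning to a reduced word the sum of the chaos orders of its letters, where letters from $\B$ have order zero. Let $E_n$ project onto the degrees at most $n$. Each $L^2(\N_t)$ is a graded subspace. If $A,B\in\N_t$ have degrees $i,j$, then $A(W_{t'}-W_t)B$ has degree $i+j+1$. Indeed, the new increment is orthogonal to all earlier ones, so the product formula for Wigner integrals produces no contractions. Applying $E_{n+1}$ to \eqref{Eint} therefore retains the components of the integrand with $i+j\le n$, and \eqref{En} follows.
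\end{proof}

\section{The classical free CIR equation}

For a solution of \eqref{cir} with $X_0=0$ and for $t>0$, define $R\in[0,1]$ by
\[
R^2=\frac{\Var(E_\W X_t)}{\Var X_t}.
\]
This is the fraction of the variance explained by the noise. Every approximation $A\in L^2(\W)$, and so every numerical scheme based on $W$, has $\|X_t-A\|_2^2\ge(1-R^2)\Var X_t$. Our main theorem is the following.

\begin{theorem}\label{main}
Consider \eqref{cir} with constants $a,\sigma>0$ and $b\ge0$.
\begin{enumerate}
\item If $2a\ge\sigma^2$, then for every $X_0\ge0$ there is a strong solution, and pathwise uniqueness holds. Any two solutions with the same noise satisfy
\[
\|\sqrt{X_t}-\sqrt{Y_t}\|_2\le e^{-bt/2}\|\sqrt{X_0}-\sqrt{Y_0}\|_2 .
\]
\item For $X_0=0$ the number $R$ depends only on $a/\sigma^2$, and
\[
\sqrt{\frac a{a+\sigma^2}}\le R\le\frac{108\sqrt a}\sigma .
\]
If $108\sqrt a<\sigma$, then no solution with $X_0=0$ is strong, and pathwise uniqueness fails for this initial value.
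\item Let $108\sqrt a<\sigma$ and let $X$ be any solution. There is $s_0\ge0$ with the following property. For all $s\ge s_0$ and $\eta>0$ there is, on an extension of the space, a solution $(Y_t)_{t\ge s}$ with the same noise such that $Y_s\in\A_+$ has the law of $X_s$ and
\[
\|X_s-Y_s\|<\eta,\qquad\limsup_{t\to\infty}|\corr(X_t,Y_t)|\le\frac{108\sqrt a}\sigma .
\]
If $b>0$ and $X_0$ has the stationary law, one can take $s_0=0$.
\end{enumerate}
\end{theorem}

At the level of distributions the equation is well posed for all parameters.

\begin{theorem}\label{weak}
Let $a,\sigma>0$ and $b\ge0$. For every compactly supported initial law on $[0,\infty[$, equation \eqref{cir} has a global solution, and this law determines the joint distribution of $(X,W)$. Every solution has $X_t\in\A_+$ for all $t>0$. For $X_0\in\A_+$ the solution is strong and pathwise unique. The laws of any two solutions satisfy
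\[
d_1(\mu_t,\mu_t')\le e^{-bt}d_1(\mu_0,\mu_0').
\]
For $b>0$ there is exactly one compactly supported stationary law.
\end{theorem}

We first prove Theorem~\ref{weak}, by a spectral bound and a comparison principle. We then treat the Feller regime (Proposition~\ref{hell}). Uniqueness in law makes the solution from zero self-similar, which shows that its spectrum has little mass on each scale (Lemma~\ref{spread}). Lemmas~\ref{chain} and~\ref{rep} turn this into a property of the integrand that represents $f(X_t)$. The branching estimate (Proposition~\ref{branch}) then gives the remaining parts of the main theorem.

\begin{lemma}\label{bounds}
There is $c=c(\alpha)>0$ such that every solution of \eqref{norm} on an interval $[0,T]$ satisfies
\[
ct\le X_t\le2\|X_0\|+(2\alpha+8)t .
\]
\end{lemma}

\begin{proof}
By \eqref{iso}, $S=\sup_{r\le t}\|X_r\|$ satisfies
\[
S\le\|X_0\|+\alpha t+\sqrt{8tS}\le\|X_0\|+(\alpha+4)t+S/2 .
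\]
This gives the upper bound. For the lower bound, fix $\eta>0$ and let $\rho_t$ be the law of $Z_t=X_t+\eta$. For smooth, decreasing and convex $f$ on $]0,\infty[$, formula \eqref{trace} gives
\begin{equation}\label{sub}
\frac{\mathrm d}{\mathrm dt}\int f\dd\rho_t\le\alpha\int f'\dd\rho_t+\frac12\iint\sqrt{xy}\,f'[x,y]\,\rho_t(\mathrm dx)\rho_t(\mathrm dy).
\end{equation}
From this inequality alone we deduce $Z_t\ge ct$. Letting $\eta\to0$ then finishes the proof. Put $\gamma=\alpha/(1+\alpha)$.

1. \emph{There is little mass near zero.} Let $\Phi(t,r)=\int\frac r{r+x}\,\rho_t(\mathrm dx)$ for $r>0$. By \eqref{sub},
\[
\partial_t\Phi\le-\alpha\int\frac r{(r+x)^2}\dd\rho_t+\int\frac{r\sqrt x}{(r+x)^2}\dd\rho_t\int\frac{\sqrt x}{r+x}\dd\rho_t .
\]
The first integral equals $\Phi/r-\partial_r\Phi$. The product is at most
\[
\Big(\int\frac{\sqrt x}{r+x}\dd\rho_t\Big)^2\le\int\frac x{(r+x)^2}\dd\rho_t=\partial_r\Phi .
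\]
Hence $\partial_t\Phi\le(1+\alpha)\partial_r\Phi-\alpha\Phi/r$. Integrating along $s\mapsto(s,r+(1+\alpha)(t-s))$ and using $\Phi\le1$, we get
\begin{equation}\label{Phi}
\Phi(t,r)\le\Big(\frac r{r+(1+\alpha)t}\Big)^\gamma\le(r/t)^\gamma .
\end{equation}

2. \emph{Negative moments.} Let $m_p=\varphi(Z_t^{-p})$. For integers $p\ge1$, \eqref{sub} gives
\[
\dot m_p\le-\alpha p\,m_{p+1}+\frac p2\sum_{i=1}^{p+1}m_{i-1/2}\,m_{p+3/2-i}.
\]
By Cauchy--Schwarz, the first and last terms of the sum add up to at most $\alpha m_{p+1}+m_1m_p/\alpha$. For the other terms we use $m_{i-1/2}m_{j-1/2}\le\frac12(m_{i-1}m_j+m_im_{j-1})$. This yields
\begin{equation}\label{mom}
\dot m_p\le\frac p2\Big(-\alpha m_{p+1}+\frac1\gamma\sum_{i=1}^pm_im_{p+1-i}\Big).
\end{equation}

3. \emph{The gap.} Put
\[
K=\sup_{t\le T}t\|Z_t^{-1}\|<\infty,\qquad n_p=(2t/K)^pm_p,\qquad\beta=4K^{-\gamma}.
\]
Since $Z_t\ge t/K$, \eqref{Phi} gives $n_1\le4\Phi(t,t/K)\le\beta$. Suppose that $K$ is so large, in terms of $\alpha$ only, that
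\[
\frac K4\Big(\frac\alpha4-\frac{7\beta}\gamma\Big)>1 .
\]
We claim that $n_p\le\beta/p^2$ on $[0,T]$ for all $p$. Let $p\ge2$, assume the claim for smaller indices, and note that $n_p(0)=0$. At a first time with $n_p=\beta/p^2$ we would have
\[
n_{p+1}\ge\frac{n_p^2}{n_{p-1}}\ge\frac\beta{4p^2},\qquad
\sum_{i=1}^pn_in_{p+1-i}\le\frac{\beta^2}{(p+1)^2}\sum_{i=1}^p\Big(\frac1i+\frac1{p+1-i}\Big)^2\le\frac{7\beta^2}{p^2}.
\]
Then \eqref{mom} would give
\[
0\le t\dot n_p\le\frac\beta p\Big[1-\frac K4\Big(\frac\alpha4-\frac{7\beta}\gamma\Big)\Big]<0 .
\]
This proves the claim. Taking $p$-th roots and letting $p\to\infty$ gives $t\|Z_t^{-1}\|\le K/2$ on $[0,T]$, which contradicts the definition of $K$. So $K$ is bounded in terms of $\alpha$.
\end{proof}

Together with the local theory, Lemma~\ref{bounds} gives a global, strong and pathwise unique solution for each $X_0\in\A_+$. Write $\mu\preceq\mu'$ if the quantile function of $\mu$ lies below that of $\mu'$. The next lemma is an analogue of the comparison principle for the Dyson flow (cf.\ \cite{BDLL}). The passage from order preservation to contraction is the argument of Crandall and Tartar \cite{CT}.

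\begin{lemma}\label{comp}
Let $\mu_t,\mu_t'$ be the laws of two solutions with strictly positive initial values. If $\mu_0\preceq\mu_0'$, then $\mu_t\preceq\mu_t'$ for all $t$. Whether or not the initial laws are ordered, $d_1(\mu_t,\mu_t')\le d_1(\mu_0,\mu_0')$.
\end{lemma}

\begin{proof}
For self-adjoint $A$ let $n(A)=\varphi(\mathbf 1_{]-\infty,0]}(A))$. This is the largest trace of a projection $e$ with $eAe\le0$, because such a projection has $e\wedge\mathbf 1_{]0,\infty[}(A)=0$. Hence $n$ is decreasing in $A$. Moreover $n(GAG)=n(A)$ for $G\in\A_+$, as one sees by replacing $e$ with the range projection of $Ge$.

Let $A\in\A_+$, let $S$ be semicircular and free from $A$, and let $\lambda\ge0$. Then
\[
n\big(A+A^{1/4}SA^{1/4}-\lambda\big)=n\big(A^{1/2}-\lambda A^{-1/2}+S\big).
\]
For a given variance of $S$, this number depends only on the law of $A$. Two ordered laws can be realized by commuting elements $A\le A'$, jointly free from $S$, and $x^{1/2}-\lambda x^{-1/2}$ is increasing in $x$. So an Euler step $A\mapsto A+A^{1/4}SA^{1/4}+\alpha h$ preserves $\preceq$, provided $A+A^{1/4}SA^{1/4}$ is positive for both inputs. On a compact time interval this proviso holds for small $h$, by norm convergence of the scheme. Letting $h\to0$ proves the first assertion.

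For the second, start two further solutions from the minimum and the maximum of the two initial quantile functions. Their quantile functions enclose those of $\mu_t$ and $\mu_t'$. Since $\varphi(X_t)=\varphi(X_0)+\alpha t$ for every solution, their means differ at all times by $d_1(\mu_0,\mu_0')$. The claim follows, as $d_1$ is the $L^1$ distance of quantile functions.
\end{proof}

\begin{lemma}\label{ultra}
Let $X^n$ be solutions in $\A$, with filtrations $(\A_t^n)$ and noises $W^n$, such that $\sup_n\|X_0^n\|<\infty$. In a tracial ultrapower $\A^\omega$, the process $X_t=(X_t^n)_n$ is a solution with noise $W_t=(W_t^n)_n$ and filtration $\prod_\omega\A_t^n$.
\end{lemma}

\begin{proof}
Moments in $\A^\omega$ are limits of moments, so $W$ is a free Brownian motion for this filtration. By Lemma~\ref{bounds} and \eqref{iso}, the $X^n$ are uniformly bounded and equicontinuous in norm on compact time intervals. So are their fourth roots, by polynomial approximation. By \eqref{iso}, the Riemann sums of the stochastic integrals converge in norm, uniformly in $n$. The equation therefore passes to $\A^\omega$.
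\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
By \eqref{clock} it suffices to treat \eqref{norm}. Existence follows from Lemma~\ref{ultra}, applied to the solutions started at $X_0+1/n$. Strict positivity is Lemma~\ref{bounds}, and the case $X_0\in\A_+$ was settled above.

For arbitrary solutions, apply Lemma~\ref{comp} from a time $s>0$ and let $s\to0$. This gives the contraction, so $\mu_0$ determines each $\mu_s$. By the local theory, $\mu_s$ determines the joint distribution of $(X_t,W_t-W_s)_{t\ge s}$. Letting $s\to0$ determines that of $(X,W)$.

Let $\nu$ be the law at time $1$ of the solution started at zero. By scaling and uniqueness, its law at time $t$ is the dilation of $\nu$ by $t$. For $b>0$ we have $e^{-bt}(\sigma^2/b+\tau(t))=\sigma^2/b$. So the dilation of $\nu$ by $\sigma^2/b$ is stationary for \eqref{cir}. It is unique by the contraction.
\end{proof}

We now compare two solutions driven by the same noise. This is where the Feller condition enters.

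\begin{proposition}\label{hell}
If $\alpha\ge1/2$ and $X,Y$ solve \eqref{norm} with the same noise, then $\|\sqrt{X_t}-\sqrt{Y_t}\|_2$ is non-increasing.
\end{proposition}

\begin{proof}
By continuity it suffices to consider $t>0$, where both solutions are strictly positive. Left multiplication by $\sqrt{X_t}$ and right multiplication by $\sqrt{Y_t}$ commute on $L^2(\A)$. So there is a compactly supported probability measure $\Pi$ on $]0,\infty[^2$ with
\[
\int f(u)g(v)\dd\Pi=\varphi\big(f(\sqrt{X_t})\,g(\sqrt{Y_t})\big).
\]
For $f(x)=\sqrt x$ we have
\[
Df(u^2,u'^2)=\frac{\sqrt{uu'}}{u+u'},\qquad
L_tf(u^2)=\frac\alpha{2u}-\frac12\int\frac{u'}{(u+u')^2}\,\Pi(\mathrm du',\mathrm dv').
\]
Expand $\|\sqrt{X_t}-\sqrt{Y_t}\|_2^2=\varphi(X_t)+\varphi(Y_t)-2\varphi(\sqrt{X_t}\sqrt{Y_t})$. Lemma~\ref{ito} and the polarized isometry give
\begin{equation}\label{Hdot}
\frac{\mathrm d}{\mathrm dt}\|\sqrt{X_t}-\sqrt{Y_t}\|_2^2=-\alpha\int\ell^2\dd\Pi+\iint F^2\dd\Pi\dd\Pi,
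\end{equation}
where
\[
\ell=\frac{v-u}{\sqrt{uv}},\qquad F=\frac{\sqrt{vu'}}{u+u'}-\frac{\sqrt{uv'}}{v+v'} .
\]
Let a prime denote the exchange of $(u,v)$ and $(u',v')$. Put
\[
w=\sqrt{uv},\quad S=\sqrt{vu'}+\sqrt{uv'},\quad h=(w-w')^2,\quad k=ww'(w'-w)/S .
\]
Then $S^2\ge4ww'$ and $\Delta:=(u+u')(v+v')=S^2+h$. Direct expansion gives
\[
\Delta F=S(v-u)+(w'-w)(\sqrt{vv'}-\sqrt{uu'}),\qquad S(\sqrt{vv'}-\sqrt{uu'})=ww'(\ell+\ell').
\]
Therefore
\[
\Delta F=(Sw+k)\ell+k\ell',\qquad\Delta F'=-k\ell+(Sw'-k)\ell' .
\]
The squares of these four coefficients add up to
\[
S^2(h+2ww')-ww'h\Big(2-\frac{4ww'}{S^2}\Big)\le S^2h+\frac{S^4}2\le\frac{\Delta^2}2 .
\]
Thus $F^2+F'^2\le\frac12(\ell^2+\ell'^2)$, and \eqref{Hdot} is at most $(\frac12-\alpha)\int\ell^2\dd\Pi\le0$.
\end{proof}

We turn to small $\alpha$. For a compactly supported law $\mu$ on $]0,\infty[$ let
\[
M(\mu)=\sup_{r>0}\int\frac{\sqrt{rx}}{r+x}\,\mu(\mathrm dx).
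\]
This number is invariant under dilations. It measures the largest mass that $\mu$ puts on a single scale.

\begin{lemma}\label{spread}
The law $\nu$ at time $1$ of the solution started at zero satisfies $M(\nu)\le\sqrt{2\alpha}$. For every solution, $M(\mu_t)\to M(\nu)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Apply \eqref{trace} to the solution from zero, with $f(x)=\log(r+x)$. By self-similarity,
\[
0\le\frac{\mathrm d}{\mathrm dt}\Big|_{t=1}\int\log(r+tx)\dd\nu
=\int\frac\alpha{r+x}\dd\nu-\frac12\Big(\int\frac{\sqrt x}{r+x}\dd\nu\Big)^2 .
\]
Multiplication by $2r$ gives the bound. For any solution, the law of $X_t/t$ is supported in $[c,\infty[$ and has $d_1$-distance at most $\varphi(X_0)/t$ from $\nu$. The functions $x\mapsto\sqrt{rx}/(r+x)$ are Lipschitz on $[c,\infty[$, uniformly in $r$. This proves the convergence.
\end{proof}

The next inequality is the central estimate. If no scale carries much mass, then averaging over one variable removes most of the norm of $Df$, whatever $f$ is.

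\begin{lemma}\label{chain}
For every compactly supported law $\mu$ on $]0,\infty[$ and every $f\in C^1(]0,\infty[)$,
\[
\int\Big|\int Df(x,y)\,\mu(\mathrm dy)\Big|^2\mu(\mathrm dx)\le12\pi M(\mu)\iint|Df|^2\dd\mu\dd\mu .
\]
\end{lemma}

\begin{proof}
Write $M=M(\mu)$. For $x\le y\le z$ with $x<z$ we have $f[x,z]=\lambda f[x,y]+(1-\lambda)f[y,z]$, where $0\le\lambda=(y-x)/(z-x)\le y/z$. Hence
\begin{equation}\label{three}
|Df(x,z)|\le(y/z)^{1/2}|Df(x,y)|+(x/y)^{1/4}|Df(y,z)| .
\end{equation}
This is trivially true for $x=z$ as well. Let $p\mapsto x_p$ be the quantile function of $\mu$, and define kernels on $]0,1[^2$ by
\[
V(p,q)=|Df(x_p,x_q)|,\qquad V_+=\mathbf 1_{p<q}V,\qquad K_\gamma(p,q)=\mathbf 1_{p<q}(x_p/x_q)^\gamma .
\]
Integrating \eqref{three} over the quantile of the middle point gives the pointwise bound
\begin{equation}\label{kern}
(q-p)V_+(p,q)\le(V_+K_{1/2}+K_{1/4}V_+)(p,q),
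\end{equation}
where the products are compositions of kernels.

For $x\le y$ we have $(x/y)^{1/2}\le2\sqrt{xy}/(x+y)$. So for each $r>0$,
\[
\int_{y\ge r}(r/y)^{1/2}\mu(\mathrm dy)\le2M,\qquad\int_{x\le r}(x/r)^{1/2}\mu(\mathrm dx)\le2M .
\]
In particular, the row and column integrals of $K_{1/2}$ are at most $2M$. Those of $K_{1/4}$ are at most $4M$, by the identities
\[
\Big(\frac xy\Big)^{1/4}-\Big(\frac xy\Big)^{1/2}
=\frac14\int_x^y\Big(\frac xr\Big)^{1/4}\Big(\frac ry\Big)^{1/2}\frac{\mathrm dr}r
=\frac14\int_x^y\Big(\frac xr\Big)^{1/2}\Big(\frac ry\Big)^{1/4}\frac{\mathrm dr}r .
\]
By Schur's test the two operator norms are at most $2M$ and $4M$. Taking Hilbert--Schmidt norms in \eqref{kern} and using the symmetry of $V$, we obtain
\[
\iint(p-q)^2V^2\le\eta^2\iint V^2,\qquad\eta=6M .
\]
Finally, Cauchy--Schwarz with the weight $\eta^2+(p-q)^2$ gives
\[
\int\Big(\int V\dd q\Big)^2\mathrm dp\le\frac\pi\eta\iint\big(\eta^2+(p-q)^2\big)V^2\le2\pi\eta\iint V^2 .\qedhere
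\]
\end{proof}

To use this, we must know that the integrand representing $f(X_t)$ is a limit of functions of the form $Dg$.

\begin{lemma}\label{rep}
Let $X$ be a strictly positive solution on $[s,t]$ and let $f\in C_c^\infty(\mathbb R)$. There are $h\in L^2(\mu_s)$ and a square-integrable family $U_r\in L^2(\mu_r\otimes\mu_r)$ with
\begin{equation}\label{repr}
f(X_t)=h(X_s)+\int_s^tU_r\sharp\dd W_r .
\end{equation}
Moreover, there are smooth functions $f^k_r$ such that, for almost every $r$,
\[
Df_r^k\to U_r\quad\text{and}\quad f_r^k(X_r)\to h(X_s)+\int_s^rU\sharp\dd W\quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
We may take $f$ real. We solve the backward equation $(\partial_r+L_r)f_r=0$ approximately.

Let $I\subset\,]0,\infty[$ be a compact interval containing all the spectra. Choose $\chi\in C_c^\infty(]0,\infty[)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. Define $w$ on $\mathbb R$ by $w'/w=\chi(x)/(2x)$ and $w=\sqrt x$ on $I$. Then $w$ and all its derivatives are bounded, $w\ge w_0>0$, and $(x-y)w'(x)\le w(x)$ for $y\ge0$. Extend $L_r$ to functions on $\mathbb R$ by replacing the factor $\sqrt x$ with $w(x)$.

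Write $|\cdot|_n$ and $(\cdot,\cdot)_n$ for the norm and inner product of $H^n(\mathbb R)$. Let $g$ be real and belong to every $H^n$, let $y\in I$, and put $q=g[\cdot,y]$. Then $q'(x)=g[x,x,y]$ and
\[
q^{(j)}(x)=\int_0^1\lambda^jg^{(j+1)}(y+\lambda(x-y))\dd\lambda .
\]
Minkowski's inequality gives $|q^{(j)}|_0\le2|g^{(j+1)}|_0$. Thus $L_r:H^{n+2}\to H^n$ is bounded uniformly in $r$. It is strongly continuous in $r$, because $q$ depends continuously on $y$ and $\mu_r$ is weakly continuous.

From $g^{(5)}=(x-y)q^{(5)}+5q^{(4)}$ and an integration by parts,
\[
\int wg^{(5)}q^{(4)}=\int\Big(\frac92w-\frac12(x-y)w'\Big)\big(q^{(4)}\big)^2\ge4w_0|q^{(4)}|_0^2 .
\]
In $(g,wq')_4$, the only term containing $q^{(5)}$ is $\int wg^{(4)}q^{(5)}$. Integrating it by parts, we find
\[
(g,wq')_4\le-4w_0|q^{(4)}|_0^2+C|g|_4\big(|q^{(4)}|_0+|g|_4\big)\le C'|g|_4^2 .
\]
Since $(g,g')_4=0$, it follows that $(g,L_rg)_4\le C''|g|_4^2$.

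Let $J_k$ be the Fourier cut-off to $[-k,k]$. In its range, solve the linear ordinary differential equation
\[
\partial_rf_r^k+J_kL_rf_r^k=0,\qquad f_t^k=J_kf .
\]
By Gronwall's lemma, $|f_r^k|_4$ is bounded uniformly in $k$ and $r\in[s,t]$. Hence
\[
|(\partial_r+L_r)f_r^k|_1=|(1-J_k)L_rf_r^k|_1\le k^{-1}|L_rf_r^k|_2=O(1/k).
\]
So $(\partial_r+L_r)f^k\to0$ and $f_t^k\to f$ uniformly. By Lemma~\ref{ito},
\[
f_r^k(X_r)=f_s^k(X_s)+\int_s^rDf^k\sharp\dd W+o(1)\quad\text{in }L^2(\A).
\]
At $r=t$ the left side converges. The two terms on the right are orthogonal, so $f_s^k$ and $Df^k$ are Cauchy sequences. Their limits are $h$ and $U$, and a subsequence has the stated properties.
\end{proof}

We can now bound how much the noise, together with partial information $\B$ about the past, reveals about the solution.

\begin{proposition}\label{branch}
Let $X$ be a solution on $[s,\infty[$ with $X_s\in\A_+$, and suppose that $12\pi M(\mu_t)\le\varepsilon<1/2$ for all $t\ge s$. Let $\B\subset\A_s$ and $E$ be as in \eqref{N}, and put
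\[
\theta(t)=\sup\big\{\Var Ef(X_t):f\in L^2(\mu_t),\ \Var f(X_t)\le1\big\},\qquad\theta_*=\frac\varepsilon{1-\varepsilon}<1 .
\]
Then $\theta(t)\le\max\{\theta(s),\theta_*\}$ for all $t\ge s$. If $\theta(s)<1$, then $\limsup_{t\to\infty}\theta(t)\le\theta_*$.
\end{proposition}

\begin{proof}
Let $\psi(\vartheta)=\varepsilon+(1-\varepsilon)\vartheta^2$. This is the generating function of a binary branching process with extinction probability $\theta_*$, and
\begin{equation}\label{psi}
\psi(\vartheta)-\vartheta=(1-\varepsilon)(1-\vartheta)(\theta_*-\vartheta).
\end{equation}
Define $\theta_n$ like $\theta$, with the projection $E_n$ of Lemma~\ref{cond} in place of $E$. By density it suffices to consider $f\in C_c^\infty(\mathbb R)$. In the representation \eqref{repr},
\begin{equation}\label{pyth}
\Var f(X_t)=\Var h(X_s)+\int_s^t\|U_r\|_2^2\dd r .
\end{equation}

1. For almost every $r$, the function $U_r$ is symmetric. Decompose it orthogonally as
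\[
U_r=u_0+u_1\otimes1+1\otimes u_1+u_2,
\]
where $u_0$ is constant, $u_1$ is centred, and $u_2$ is centred in each variable. Lemmas~\ref{chain} and~\ref{rep} give $|u_0|^2+\|u_1\|_2^2\le\varepsilon\|U_r\|_2^2$.

Let $P$ be $E$ or $E_n$, and let $\vartheta\le1$ be an upper bound for $\theta(r)$ or $\theta_n(r)$, respectively. Since $P$ fixes constants and preserves the trace, the four terms remain orthogonal under $P\otimes P$. Using $2\vartheta\le1+\vartheta^2$, we get
\begin{align}
\|(P\otimes P)U_r\|_2^2&\le|u_0|^2+2\vartheta\|u_1\|_2^2+\vartheta^2\|u_2\|_2^2\notag\\
&\le\vartheta^2\|U_r\|_2^2+(1-\vartheta^2)\big(|u_0|^2+\|u_1\|_2^2\big)\le\psi(\vartheta)\|U_r\|_2^2 .\label{step}
\end{align}

2. Let $\bar\theta=\max\{\theta(s),\theta_*\}$, so that $\psi(\bar\theta)\le\bar\theta$ by \eqref{psi}. We show by induction that $\theta_n(t)\le\bar\theta$ for all $t\ge s$.

For every $n$ we have $E_nh(X_s)=Eh(X_s)\in L^2(\B)$. This element is orthogonal to the stochastic integral in \eqref{repr} and to its image under $E_n$. Since $E_0$ annihilates the integral, $\theta_0(t)\le\theta(s)$. If the claim holds for $n$, then \eqref{En}, \eqref{step} and \eqref{pyth} give
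\[
\Var E_{n+1}f(X_t)\le\theta(s)\Var h(X_s)+\psi(\bar\theta)\int_s^t\|U_r\|_2^2\dd r\le\bar\theta\,\Var f(X_t).
\]
Letting $n\to\infty$ for each fixed $f$ proves $\theta(t)\le\bar\theta$.

3. By Lemma~\ref{bounds}, for $r\ge s+1$ the spectrum of $X_r$ lies in an interval $[c_1r,c_2r]$ with fixed $c_1,c_2>0$. On this interval $\sqrt{xy}/(x-y)^2\ge c_1/(c_2^2r)$. So there is $\kappa>0$ with
\[
\|Dg\|_{L^2(\mu_r\otimes\mu_r)}^2\ge\frac\kappa r\Var g(X_r)
\]
for all smooth $g$. Now let $\Var f(X_t)\le1$ and apply Lemma~\ref{rep} on $[s',t]$, where $s+1\le s'<t$. Taking $g=f_r^k$ and letting $k\to\infty$ gives $\|U_r\|_2^2\ge(\kappa/r)\Var h(X_{s'})$. By \eqref{pyth}, $\Var h(X_{s'})\le1/(\kappa\log(t/s'))$. With \eqref{Eint} and \eqref{step} we conclude that
\[
\theta(t)\le\frac1{\kappa\log(t/s')}+\psi\Big(\sup_{r\ge s'}\theta(r)\Big).
\]
Let $t\to\infty$ and then $s'\to\infty$. The number $\Theta=\limsup_t\theta(t)$ satisfies $\Theta\le\psi(\Theta)$. If $\theta(s)<1$, then $\Theta\le\bar\theta<1$, and \eqref{psi} forces $\Theta\le\theta_*$.
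\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The transformation \eqref{clock} preserves strong solutions, $R$ and correlations, so we work with \eqref{norm}.

1. The inequality is Proposition~\ref{hell}, and it implies pathwise uniqueness. It also shows that every solution is the $L^2$-limit of the strong solutions started at $X_0+1/n$, and is therefore strong. This applies to the solution in $\A^\omega$ given by Lemma~\ref{ultra}, which thus lies in the original algebra.

2. Let $X_0=0$. By uniqueness in law and scaling, $R$ depends only on $\alpha$. With $G_r=X_r^{1/4}$, \eqref{iso} and \eqref{Eint} give
\begin{equation}\label{vars}
\Var X_t=\int_0^t\|G_r\|_2^4\dd r,\qquad\Var E_\W X_t=\int_0^t\|E_\W G_r\|_2^4\dd r .
\end{equation}
Put $\varepsilon=54\sqrt\alpha$, which exceeds $12\pi\sqrt{2\alpha}$. The upper bound $R\le2\varepsilon$ is trivial unless $\varepsilon<1/2$. In that case Lemma~\ref{spread} allows us to apply Proposition~\ref{branch} with any $s>0$ and $\B=\mathbb C$, for which $\theta(s)=0$. As $s\to0$, the algebras $\W_{s,\infty}$ increase and generate $\W$. Hence
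\[
\Var E_\W f(X_r)\le\theta_*\Var f(X_r)\qquad(r>0,\ f\in L^2(\mu_r)).
\]
Lemma~\ref{chain} with $f(x)=x$ gives $\varphi(G_r)^2\le\varepsilon\|G_r\|_2^2$. Therefore
\begin{equation}\label{G}
\|E_\W G_r\|_2^2\le\varphi(G_r)^2+\theta_*\Var G_r\le\big(\varepsilon+(1-\varepsilon)\theta_*\big)\|G_r\|_2^2=2\varepsilon\|G_r\|_2^2 .
\end{equation}
By \eqref{vars}, $R\le2\varepsilon=108\sqrt\alpha$.

For the lower bound, let $\nu_p=\int x^p\dd\nu$ and $z=\nu_{1/2}^2/\alpha$. We have $\nu_1=\alpha$. By \eqref{vars}, $\nu_2=\alpha^2+\alpha z/2$ and $R\ge\nu_{1/4}^2/\nu_{1/2}$. H\"older's inequality gives
\[
\nu_{1/2}^3\le\nu_{1/4}^2\,\nu_1,\qquad\nu_1^3\le\nu_{1/2}^2\,\nu_2 .
\]
The first inequality yields $R\ge z$. The second yields $z^2\ge2\alpha(1-z)\ge\alpha(1-z^2)$. Thus $R^2\ge\alpha/(1+\alpha)$.

If $108\sqrt\alpha<1$, then $R<1$, so no solution from zero is strong. Let $X$ be such a solution, and let $Y^n$ be the strong solution started at $1/n$ with the same noise. Since $Y_t^n\in\W$, we have $\|X_t-Y_t^n\|_2^2\ge(1-R^2)\Var X_t$. By Lemma~\ref{ultra}, $X$ and $(Y^n)_n$ are two solutions in $\A^\omega$ with the same noise. Both start at zero, and they differ at every $t>0$.

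3. Keep $\varepsilon=54\sqrt\alpha<1/2$. By Lemma~\ref{spread} there is $s_0$ such that $X_t\in\A_+$ and $12\pi M(\mu_t)\le\varepsilon$ for $t\ge s_0$. In the stationary case every $\mu_t$ is a dilation of $\nu$, so $s_0=0$ works.

Enlarge $\A$ and every $\A_t$ by a free product with $L^\infty[0,1]$. Then $W$ is still a free Brownian motion. Choose a non-scalar unitary $u$ in the new factor, so close to $1$ that $Y_s=uX_su^*$ satisfies $\|X_s-Y_s\|<\eta$. Let $Y$ be the strong solution started at $Y_s$, and take $\B=\vN(Y_s)$ in \eqref{N}. For centred $f,g\in L^2(\mu_s)$, freeness gives
\[
\varphi\big(f(X_s)g(Y_s)\big)=|\varphi(u)|^2\int fg\dd\mu_s .
\]
Hence $\theta(s)\le|\varphi(u)|^4<1$, and Proposition~\ref{branch} gives $\limsup_t\theta(t)\le\theta_*$. As in \eqref{G}, it follows that $\limsup_r\|EG_r\|_2^2/\|G_r\|_2^2\le2\varepsilon$. Since $Y_t\in\N$,
\[
\corr(X_t,Y_t)^2\le\frac{\Var EX_t}{\Var X_t}
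=\frac{\Var EX_s+\int_s^t\|EG_r\|_2^4\dd r}{\Var X_s+\int_s^t\|G_r\|_2^4\dd r}.
\]
The denominator tends to infinity by Lemma~\ref{bounds}. So the upper limit is at most $4\varepsilon^2$.
\end{proof}

We close with two corollaries. The first shows that, for all parameters, solvability at the boundary and stability at large times are the same question.

\begin{corollary}
For \eqref{cir} with $a,b,\sigma>0$ the following are equivalent.
\begin{enumerate}
\item There is a strong solution with $X_0=0$.
\item Pathwise uniqueness holds for $X_0=0$.
\item Any two solutions with the same noise satisfy $\|X_t-Y_t\|_2\to0$ as $t\to\infty$.
\end{enumerate}
All three hold if $2a\ge\sigma^2$, and all three fail if $108\sqrt a<\sigma$.
\end{corollary}

\begin{proof}
In terms of \eqref{norm}, the third statement reads $\|X_t-Y_t\|_2=o(t)$.

If one solution from zero is strong, then $X_t$ is an $L^2$-limit of polynomials in $W$. By uniqueness of the joint distribution, every solution from zero is the limit of the same polynomials. So 1 implies 2.

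Suppose that $\|X_{t_n}-Y_{t_n}\|_2\ge\eta t_n$ with $\eta>0$ and $t_n\to\infty$. Rescale both solutions by $t_n$ and apply Lemma~\ref{ultra}. This gives two solutions from zero, with the same noise, that differ at time $1$. So 2 implies 3.

Finally, let $X_0=0$ and $Y_0=1$. Then $Y_t\in\W$, so $\|X_t-Y_t\|_2^2\ge(1-R^2)t^2\Var X_1$. Thus 3 forces $R=1$, and $X_t=E_\W X_t\in\W_{0,t}$ by Lemma~\ref{cond}.
\end{proof}

The second corollary concerns the operator-valued coefficients considered in \cite{FPS}. For the classical equation it removes the Feller condition, and also the assumption that the coefficients lie in $\vN(X_0)$.

\begin{corollary}
Let $X_0\in\A_0\cap\A_+$ and $b\ge0$, and let $a,\sigma:[0,\infty[\,\to\A_0\cap\A_+$ be norm-continuous. Then
\[
\mathrm dX_t=(a(t)-bX_t)\dd t+X_t^{1/4}\sqrt{\sigma(t)}\dd W_t\sqrt{\sigma(t)}\,X_t^{1/4}
\]
has a unique solution in $C([0,\infty[,\A_+)$.
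\end{corollary}

\begin{proof}
Picard iteration gives a unique maximal solution in $\A_+$. Suppose that its lifetime $T$ is finite. After multiplying $X_t$ by $e^{bt}$ and by a small constant, we may assume that $b=0$, $\sigma(t)\le1$ and $a(t)\ge\alpha$ on $[0,T]$, for some number $\alpha>0$.

In \eqref{trace} the drift term becomes $\varphi(f'(X_t)a(t))$. In the double integral, $\mu_t$ is replaced by the measure $\Gamma\mapsto\varphi(\mathbf 1_\Gamma(X_t)\sigma(t))$, which is at most $\mu_t$. So \eqref{sub} remains valid, and the proof of Lemma~\ref{bounds} gives $X_t\ge ct$. By \eqref{iso}, $\|X_t\|$ stays bounded on $[0,T[$. The solution therefore extends beyond $T$, a contradiction.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Barlow} M.~T. Barlow. One dimensional stochastic differential equations with no strong solution. \emph{J. London Math. Soc.} 26 (1982).
\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry, P.-L. Lions. A spectral dominance approach to large random matrices. \emph{J. Math. Pures Appl.} 164 (2022).
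\bibitem{BS} P. Biane, R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112 (1998).
\bibitem{Bru} M.-F. Bru. Wishart processes. \emph{J. Theoret. Probab.} 4 (1991).
\bibitem{CD} M. Capitaine, C. Donati-Martin. Free Wishart processes. \emph{J. Theoret. Probab.} 18 (2005).
\bibitem{CR} A.~M.~G. Cox, B.~A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.
\bibitem{CIR} J.~C. Cox, J.~E. Ingersoll, S.~A. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53 (1985).
\bibitem{CT} M.~G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78 (1980).
\bibitem{Feller} W. Feller. Two singular diffusion problems. \emph{Ann. of Math.} 54 (1951).
\bibitem{FPS} H. Fink, H. Port, G. Schl\"uchtermann. Free CIR processes. arXiv:1912.11714.
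\bibitem{GM} P. Graczyk, J. Ma{\l}ecki. Multidimensional Yamada--Watanabe theorem and its applications to particle systems. \emph{J. Math. Phys.} 54 (2013).
\bibitem{GS} A. Guionnet, D. Shlyakhtenko. Free diffusions and matrix models with strictly convex interaction. \emph{Geom. Funct. Anal.} 18 (2009).
\bibitem{Heston} S.~L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud.} 6 (1993).
\bibitem{Huber} F. Huber. Pathwise non-uniqueness of the rough CIR and the rough Heston model. arXiv:2612.01310.
\bibitem{Kargin} V. Kargin. On free stochastic differential equations. \emph{J. Theoret. Probab.} 24 (2011).
\bibitem{LJR} Y. Le Jan, O. Raimond. Integration of Brownian vector fields. \emph{Ann. Probab.} 30 (2002).
\bibitem{MP} J. Ma{\l}ecki, J.~L. P\'erez. Universality classes for general random matrix flows. arXiv:1901.02841.
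\bibitem{Niu} Y. Niu, Z. Peng, J. Wei, Z. Yin, D. Zeng. A positivity-preserving numerical method for the free Cox--Ingersoll--Ross equation. arXiv:2610.39631.
\bibitem{Ts} B.~S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20 (1975).
\bibitem{Betti} Vanishing of the first $L^2$-Betti number and W*-equivalence. Preprint, arXiv:2612.45955.
\bibitem{VK} A.~Yu. Veretennikov, N.~V. Krylov. On explicit formulas for solutions of stochastic equations. \emph{Math. USSR Sb.} 29 (1976).
\bibitem{VDN} D. Voiculescu, K. Dykema, A. Nica. \emph{Free Random Variables}. American Mathematical Society, 1992.
\bibitem{WY} J. Wei, Z. Yin. Well-posedness and stationary distribution of free stochastic differential equations. arXiv:2606.31528.
\bibitem{YW} T. Yamada, S. Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971).
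\end{thebibliography}
}

\end{document}
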